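# Agreeing on a Decision with Doubly Logarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a human and an algorithm see different information, they may favor different actions even though they share a prior and an objective. How much must they communicate before each accepts the other's choice up to a loss of $\varepsilon$? The best known guarantee is of order $1/\varepsilon$ messages. For decisions between two actions, we show that the worst-case answer is $\log_2\log_2(1/\varepsilon)\pm O(1)$ bits, for any fixed probability of success. The upper bound holds for every prior and uses one message from the algorithm followed by one bit from the human. The lower bound holds for any number of rounds. Our protocol is related to the triage rule of McLaughlin and Spiess (2022), which withholds advice when the human does at least as well as the algorithm. We observe that this rule is an exact test for agreement, and we design messages that almost always pass the test even after the human has learned from them. The doubly logarithmic rate extends to every finite decision problem about a binary outcome.

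## 1 Introduction

Human decision-makers and the algorithms that assist them rarely see the same things. A doctor examines the patient, while a risk model reads the record. When the two favor different treatments, they could resolve the conflict by sharing everything they know, but that is usually impossible. In this article, we ask how little they can say and still agree on what to do.

Aaronson (2005) initiated the study of such questions. He showed that two Bayesians can agree on an expectation to within $\varepsilon$, with probability $1-\delta$, using $O(1/(\delta\varepsilon^2))$ bits. He asked whether some prior forces every protocol to use a number of bits that is polynomial in $1/\varepsilon$. Collina, Goel, Gupta, and Roth (2025) introduced the corresponding problem for actions as a model of human–machine collaboration. They proved that announcing optimal actions in turn leads to agreement within $3/(2\varepsilon\delta)+1$ messages. To our knowledge, no better upper bound was known for this problem, even with two actions, and neither was a lower bound against all protocols that grows with $1/\varepsilon$.

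We settle the problem for decisions with two actions or two outcomes. With two actions, $\log_2\log_2(1/\varepsilon)+O(1)$ bits suffice for every prior and fixed $\delta$. The machine sends one message, the human announces an optimal action, and the conversation ends. No amount of additional interaction saves more than a constant number of bits in the worst case.

Our condition for agreement matches a rule designed for a different purpose. McLaughlin and Spiess (2022) study a decision-maker who adheres too much to algorithmic advice. They show that it is minimax optimal to withhold a recommendation whenever, conditional on the machine's signal, the unassisted human does at least as well as the machine's best action. With two actions, these are exactly the signals at which the machine would endorse the human's choice after hearing it.

The difficulty is that a message changes how the human behaves, so a signal that passed the test before the message may fail it afterwards. We therefore group the machine's signals by how valuable the human's judgment is on them. A zero-sum game then adjusts each group so that the human's actual response is about equally valuable on almost all of its signals. Triage only asks that this value be nonnegative. It is thus enough to group on a geometric scale, which has $O(\log(1/\varepsilon))$ levels.

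We add to a literature on agreement that begins with Aumann (1976) and Geanakoplos and Polemarchakis (1982), and that Cave (1983) extended to decisions. Recent work asks when agreement implies accuracy (Frongillo, Neyman, and Waggoner, 2023) and how announcing best actions compares with protocols designed for high utility (Bedaywi et al., 2026). We also draw on algorithmic triage (Raghu et al., 2019) and on information design (Kamenica and Gentzkow, 2011). Compared with this work, we identify triage with agreement, improve the known bound by two exponentials, and prove a matching lower bound. Our results concern actions and do not answer Aaronson's question about expectations.

Section 2 sets up the model, and Section 3 relates triage to agreement. Section 4 presents the protocol and Section 5 the lower bound. Section 6 treats larger action sets, and Section 7 concludes. All proofs are in Appendix A.

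## 2 A Model of Agreement on Decisions

A machine observes $X_m$, a human observes $X_h$, and neither observes the outcome $Y$. All three take finitely many values and follow a commonly known prior $\mathrm P$, which may have arbitrary dependence. Both parties evaluate actions $a$ from a finite set by a loss $\ell(Y,a)\in[0,1]$. For a belief $\pi$ over outcomes, we write $\ell(\pi,a)$ for the expected loss. An action is *$\varepsilon$-optimal* at $\pi$ if $\ell(\pi,a)\le\min_{a'}\ell(\pi,a')+\varepsilon$. We assume that no single action is optimal for all outcomes, since otherwise there is nothing to discuss.

The interaction has three steps:

1. The parties fix a protocol, which may depend on $\mathrm P$ and $\ell$. Given the bits sent so far, it specifies whether to stop and who speaks next. The speaker's bit may depend on their own signal and on private coins.
2. The triple $(Y,X_m,X_h)$ is drawn, and the protocol produces a transcript $T$.
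3. The machine names an action $A_m$ that is optimal given $(X_m,T)$. The human names an action $A_h$ that is optimal given $(X_h,T)$. The protocol specifies how ties are broken.

Following Collina et al. (2025), the parties *$\varepsilon$-agree* if $A_h$ is $\varepsilon$-optimal for the machine and $A_m$ is $\varepsilon$-optimal for the human. The length of a protocol is the largest number of bits it can send. We write $C_\ell(\varepsilon,\delta)$ for the smallest $b$ such that every prior admits a protocol of length at most $b$ under which the parties $\varepsilon$-agree with probability at least $1-\delta$. Throughout, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$.

## 3 Triage as a Test of Agreement

In this section and the next, there are two actions, safe and risky. Let $D=\ell(Y,\text{safe})-\ell(Y,\text{risky})$ be the gain from the risky action, and set

$$
d(x,z)=\mathrm E[D\,\mathbb 1(X_h=z)\mid X_m=x],\qquad \bar d(x)=\sum_z d(x,z).
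$$

A *response* $v$ gives the probability $v(z)\in[0,1]$ that a human with signal $z$ replies "risky". Its *score* at $x$ is the gain from following the reply instead of always playing safe,

$$
s_v(x)=\sum_z d(x,z)\,v(z).
$$

**Remark 1 (Triage characterizes agreement).** *Suppose the human's reply $A$ follows $v$. A machine with signal $x$ almost surely finds $A$ optimal after hearing it if and only if*

$$
\mathrm E[\ell(Y,A)\mid X_m=x]\le\min_a \mathrm E[\ell(Y,a)\mid X_m=x]. \tag{1}
$$

*When $\bar d(x)\le0$, this condition is equivalent to $s_v(x)\ge0$.*

When $A$ is the unassisted human decision, (1) is the condition under which the algorithm of McLaughlin and Spiess (2022) stays silent. For agreement, we need it to hold for the response that the machine's own message induces. The running example of their article, which has continuous signals, shows what this requires.

**Example 1 (Uniform signals).** Let $X_m$ and $X_h$ be independent and uniform on $[0,1]$. The risky action is correct when $X_h<W=1-X_m$, and either mistake costs one. Suppose the machine reveals that $W\in[\alpha,\beta]$, where $\beta\le1/2$. The human then replies "risky" when $X_h\le m=(\alpha+\beta)/2$. The score at $W=w$ is $2\min\{w,m\}-m$, which is nonnegative on the whole interval exactly when $\beta\le3\alpha$. The machine therefore only has to report the order of magnitude of $W$.

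## 4 Self-Consistent Triage

A general prior has no obvious analog of $W$, since the value of the human's judgment at one signal depends on which other signals share its message. We now construct one.

We describe a message by a *pool* $q\ge0$, where $q(x)$ is the probability that the machine has signal $x$ and sends this message. Write $|q|=\sum_xq(x)$. The value of the human's judgment on the pool is

$$
V(q)=\max_v\sum_xq(x)s_v(x)=\sum_z\Big[\sum_xq(x)d(x,z)\Big]_+ .
$$

The maximizers are exactly the human's optimal responses to the message. The function $V$ is continuous and subadditive, and $0\le V(q)\le|q|$.

We first cut any pool into layers. Each layer has a low average value, and none of its parts has a much lower one.

**Proposition 1 (Layers).** *Let $0=c_0<c_1<\dots<c_J$ with $c_J\ge1$. Every pool is a sum of pools $q_1,\dots,q_J$ such that*

$$
V(q_j)\le c_j|q_j|\qquad\text{and}\qquad V(p)\ge c_{j-1}|p|\quad\text{for all }0\le p\le q_j .
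$$

We then turn these statements about averages into a statement about individual signals, at the price of setting aside a small fraction of each layer.

**Proposition 2 (Nearly equal scores).** *Let $\eta\in(0,1)$. Suppose that $V(q)\le c'|q|$ and that $V(p)\ge c|p|$ for all $0\le p\le q$. Then there are a pool $p$ with $(1-\eta)q\le p\le q$ and an optimal response $v$ to $p$ such that both*

$$
S_+=\sum_xq(x)[s_v(x)-c]_+\qquad\text{and}\qquad S_-=\sum_xq(x)[c-s_v(x)]_+
$$

*are at most $(c'-c)|q|/\eta$.*

The first step resembles the decomposition of a polymatroid by density (Fujishige, 1980). The second uses the minimax theorem in the manner of Nisan's proof of the hard-core lemma (Impagliazzo, 1995).

If $c'/c$ is close to one, few signals can have a negative score, however small $c$ is. By Remark 1, the machine then almost always endorses the human's reply. We can therefore let the thresholds grow geometrically. Only the bottom layer needs the tolerance $\varepsilon$.

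**Proposition 3 (Agreement in two messages).** *For two actions and any prior, there is a protocol in which the machine sends one of $O(\delta^{-2}\log(1/(\varepsilon\delta)))$ messages, the human replies with $A_h$, and the parties $\varepsilon$-agree with probability at least $1-\delta$. In particular,*

$$
C_\ell(\varepsilon,\delta)\le\log_2\log_2\frac1{\varepsilon\delta}+2\log_2\frac1\delta+O(1),
$$

*where the constants are absolute. The expected loss of $A_h$ is at most that of either party deciding alone.*

The messages can be found by solving two linear programs per layer. Since the result holds for every prior, the protocol can also be appended to any earlier conversation. It then produces agreement without giving up the accuracy that either party has already reached.

The construction also accommodates the over-adherence that motivates triage in McLaughlin and Spiess (2022).

**Remark 2 (Recommendation-dependent humans).** *Let the message include the machine's stand-alone optimal action $r$. Suppose the human minimizes a known loss $\ell^*(y,a,r)\ge\ell(y,a)$, with equality when $a=r$. With the same number of messages, there is a protocol in which the reply is optimal for the human under $\ell^*$ and, with probability at least $1-\delta$, is $\varepsilon$-optimal for the machine under $\ell$.*

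## 5 Limits of Longer Conversations

One might hope that further rounds remove the dependence on $\varepsilon$ altogether. The following prior rules this out.

**Example 2 (Escalating stakes).** Each party observes a level in $\{1,\dots,n\}$, and the two levels usually coincide. When they differ, the risky action is better if the human's level is higher, and the safe action is better if the machine's level is higher. The stakes double with each level. Each party's choice is then governed by the possibility that the other has seen a higher level. The machine leans risky and the human leans safe until one of them has almost excluded that possibility.

The escalation recalls the two-envelope problem (Nalebuff, 1989) and the electronic mail game (Rubinstein, 1989). We show that any one transcript resolves only a constant number of levels' worth of probability, while order $\log(1/\varepsilon)$ levels fit between stakes $\varepsilon$ and $1$.

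**Proposition 4 (Lower bound).** *For every finite decision problem $\ell$ and every $\delta\in(0,1)$,*

$$
C_\ell(\varepsilon,\delta)\ge\log_2\log_2\frac1\varepsilon-O_{\ell,\delta}(1).
$$

*The bound holds even with public randomness, and even if we only require that some action be $\varepsilon$-optimal for both parties.*

For two actions, Propositions 3 and 4 together give

$$
C_\ell(\varepsilon,\delta)=\log_2\log_2\frac1\varepsilon\pm O_{\ell,\delta}(1).
$$

## 6 Extension to Larger Action Sets

Many decisions have intermediate options, such as ordering a test instead of treating or discharging a patient. We call a decision problem *locally binary* if every belief has a neighborhood on which one of the same two actions is always optimal. Every problem with two outcomes is locally binary, because its minimal expected loss is piecewise linear on an interval. So is every problem in which no three actions are ever optimal at the same belief.

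In such problems, the parties can run our protocol on the two actions that are relevant at the current public belief. Either their beliefs stay nearby and they agree, or one of them has learned something substantial and can report it. By the variance argument of Aaronson (2005), the second case cannot recur too often.

**Proposition 5 (Locally binary decisions).** *For every locally binary decision problem and fixed $\delta\in(0,1)$, as $\varepsilon\to0$,*

$$
C_\ell(\varepsilon,\delta)=\Theta_{\ell,\delta}\Big(\log\log\frac1\varepsilon\Big).
$$

## 7 Conclusion

To agree with a human on a binary decision, a machine needs to convey little more than the order of magnitude of what the human's judgment is worth. We have shown that this is enough for every prior and that, in the worst case, no conversation is more than a constant number of bits shorter.

Three questions remain open. First, our upper bounds do not cover problems that fail to be locally binary, such as classification with three labels. Second, we have not determined the optimal dependence on $\delta$. Finally, our protocol uses the prior, private randomization, and coordinated tie-breaking, whereas that of Collina et al. (2025) works under calibration conditions alone. It would be useful to know whether equally short messages can be learned from data.

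## A Proofs

**Proof of Remark 1.** We have

$$
\mathrm E[D\,\mathbb 1(A=\text{risky})\mid X_m=x]=s_v(x),\qquad
\mathrm E[D\,\mathbb 1(A=\text{safe})\mid X_m=x]=\bar d(x)-s_v(x).
$$

Every reply of positive probability is optimal for the machine exactly when the first quantity is nonnegative and the second is nonpositive. This says $s_v(x)\ge\max\{0,\bar d(x)\}$. Subtracting both sides of (1) from $\mathrm E[\ell(Y,\text{safe})\mid X_m=x]$ gives the same inequality. ∎

**Proof of Proposition 1.** Let $r_0$ be the given pool. For $j=1,\dots,J$, choose $q_j$ to maximize $|q|$ over the nonempty compact set

$$
\{q:\ 0\le q\le r_{j-1},\ V(q)\le c_j|q|\},
$$

and put $r_j=r_{j-1}-q_j$. The first inequality holds by construction. Since $V(q)\le|q|$ and $c_J\ge1$, we have $q_J=r_{J-1}$, so the layers sum to $r_0$.

Suppose a nonzero pool $p\le r_j$ had $V(p)\le c_j|p|$. By subadditivity, $q_j+p$ would be feasible at step $j$, contradicting maximality. Hence $V(p)\ge c_j|p|$ for all pools $p\le r_j$. This also holds for $j=0$ because $V\ge0$. The second inequality follows from $q_j\le r_{j-1}$. ∎

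**Proof of Proposition 2.** Consider the zero-sum game with payoff $\sum_xp(x)(s_v(x)-c)$. The minimizer chooses $p$ with $(1-\eta)q\le p\le q$, and the maximizer chooses a response $v$. The payoff is affine in each argument and both strategy sets are boxes, so there is a saddle point $(p,v)$.

Since $v$ maximizes against $p$, it is an optimal response to $p$, and the value of the game is $V(p)-c|p|\ge0$. Since $p$ minimizes against $v$, it equals $(1-\eta)q$ where $s_v>c$ and equals $q$ where $s_v<c$. The value is therefore also $(1-\eta)S_+-S_-$. It follows that $S_-\le(1-\eta)S_+$, and so

$$
\eta S_-\le\eta S_+\le S_+-S_-=\sum_xq(x)s_v(x)-c|q|\le V(q)-c|q|\le(c'-c)|q|. \qquad ∎
$$

**Proof of Proposition 3.** Set

$$
\eta=\delta/5,\qquad c_0=0,\qquad c_j=\eta^3\varepsilon(1+\eta^2)^{j-1}\quad(j\ge1),
$$

and let $J$ be the first index with $c_J\ge1$. Since $\ln(1+\eta^2)\ge\eta^2/2$, we have $J\le2+2\eta^{-2}\ln(1/(\eta^3\varepsilon))$.

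*The protocol.* Divide the machine's signals into four groups, according to whether $\bar d(x)\le0$ and whether $|\bar d(x)|\ge\eta\varepsilon$. Call a group *firm* if the second condition holds and *weak* otherwise. We describe the groups with $\bar d\le0$. The other two are treated in the same way after exchanging the names of the actions.

Apply Proposition 1 to the law of $X_m$ restricted to the group, without normalizing. Apply Proposition 2 to each layer $q_j$, with $c=c_{j-1}$ and $c'=c_j$, to obtain $(p_j,v_j)$. A machine with signal $x$ sends its group and the index $j$ with probability $p_j(x)/\mathrm P(X_m=x)$, and the human replies according to $v_j$. With the remaining probability, the machine sends its group and a leftover symbol, and the human replies with any optimal action. The machine sets $A_m=A_h$ whenever $A_h$ is optimal for it.

There are at most $4(J+1)$ messages, which gives the stated length. The reply is always optimal given $X_h$ and the message. Since the group reveals the machine's stand-alone optimal action, the human could imitate either stand-alone decision. This proves the claim about expected loss.

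Leftover symbols have total probability at most $\eta$. It remains to show, for each layer $q$ with its pair $(p,v)$, that the probability of sending its message and failing to agree is at most $4\eta|q|$. Summing over all layers then bounds the failure probability by $5\eta=\delta$.

*Layers $j\ge2$.* Here $c>0$ and $c'-c=\eta^2c$, so $S_-\le\eta c|q|$. Hence

$$
\sum_{x:\,s_v(x)<0}p(x)\le\sum_{x:\,s_v(x)<0}q(x)\le S_-/c\le\eta|q|.
$$

At every other signal, Remark 1 gives $A_m=A_h$. The remark applies because the message is independent of $(Y,X_h)$ given $X_m$.

*Layer $j=1$.* Here $c=0$ and $S_\pm\le\eta^2\varepsilon|q|$. Let

$$
G_m=\mathrm E[D\mid X_m,T],\qquad G_h=\mathrm E[D\mid X_h,T].
$$

The parties can fail to agree only if $|G_m|+|G_h|>\varepsilon$. Let $E_{\text{risky}}$ and $E_{\text{safe}}$ be the events that this layer's message is sent and receives the indicated reply. Because $v$ is optimal, $G_h\ge0$ on $E_{\text{risky}}$ and $G_h\le0$ on $E_{\text{safe}}$.

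For the risky reply,

$$
\mathrm E[(|G_m|+|G_h|)\mathbb 1(E_{\text{risky}})]
=\sum_xp(x)\big(|s_v(x)|+s_v(x)\big)\le2S_+ .
$$

By Markov's inequality, failure on $E_{\text{risky}}$ has probability at most $2\eta^2|q|$.

For the safe reply in a firm group, the machine endorses the reply unless $s_v(x)<\bar d(x)\le-\eta\varepsilon$. Such signals have $p$-mass at most $S_-/(\eta\varepsilon)\le\eta|q|$.

For the safe reply in a weak group,

$$
\mathrm E[(|G_m|+|G_h|)\mathbb 1(E_{\text{safe}})]
=\sum_xp(x)\big(|s_v(x)-\bar d(x)|+s_v(x)-\bar d(x)\big)
\le2S_++2\eta\varepsilon|q| .
$$

Failure on $E_{\text{safe}}$ then has probability at most $(2\eta^2+2\eta)|q|$.

In either kind of group, the total is at most $(4\eta^2+2\eta)|q|\le4\eta|q|$. ∎

**Proof of Remark 2.** Consider a group with $r=\text{safe}$, the other case being symmetric. Run the same construction with

$$
D^*=\ell^*(Y,\text{safe},r)-\ell^*(Y,\text{risky},r)\le D
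$$

in place of $D$, keeping the original groups. The resulting scores satisfy $s_v^*\le s_v$, so the value function still lies between $0$ and $|q|$. Propositions 1 and 2 therefore apply, and the replies are optimal under $\ell^*$.

Given signal $x$ and a message with response $v$, the machine's expected regret from adopting the reply is

$$
[-s_v(x)]_++[\bar d(x)-s_v(x)]_+\le2[-s_v^*(x)]_+ .
$$

In a layer $j\ge2$, this vanishes outside a set of mass $\eta|q|$. In the first layer, its $p$-weighted sum is at most $2\eta^2\varepsilon|q|$, so regret exceeds $\varepsilon$ with probability at most $2\eta^2|q|\le\eta|q|$. Including the leftover symbols, the failure probability is at most $2\eta\le\delta$. ∎

**Proof of Proposition 4.** *A kink in the loss.* The function $L(\pi)=\min_a\ell(\pi,a)$ is concave and piecewise linear. It is not affine, since otherwise an action optimal at an interior belief would be optimal everywhere. It therefore has a kink along some segment. That is, there are beliefs $\pi_t=\pi_0+tw$ for $|t|\le1$, an action $a_+$ optimal for $t\ge0$, an action $a_-$ optimal for $t\le0$, and a constant $\kappa>0$ such that

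$$
\ell(\pi_t,a_-)-\ell(\pi_t,a_+)=2\kappa t .
$$

The regret of any action $a$ at $\pi_t$ is $g_a(t)+\kappa|t|$, where

$$
g_a(t)=\ell(\pi_t,a)-\tfrac12\big(\ell(\pi_t,a_+)+\ell(\pi_t,a_-)\big).
$$

The function $g_a$ is affine with $g_a(0)\ge0$, so it is nonnegative on at least one side of zero. Hence no action is $\varepsilon$-optimal at both $\pi_t$ and $\pi_{t'}$ when

$$
t>\varepsilon/\kappa\qquad\text{and}\qquad t'<-\varepsilon/\kappa. \tag{2}
$$

*The prior.* Let $\rho=(1-\delta)/2$ and $n=\lfloor\log_8(\kappa\rho/\varepsilon)\rfloor$. We may assume that $\varepsilon$ is small enough that $n\ge1$. Then $\varepsilon/\kappa\le\rho8^{-n}\le\rho/(n4^n)$.

With probability $1-\rho$, let $X_m=X_h$ be uniform on $\{1,\dots,n\}$. With probability $\rho$, draw the two signals independently and uniformly. Given $(X_m,X_h)=(i,j)$, draw $Y$ from $\pi_{t(i,j)}$, where

$$
t(i,j)=\operatorname{sign}(j-i)\,2^{i+j-2n}.
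$$

*One transcript.* Fix a protocol of length $b$, a value of its public coins, and a transcript. The probability of this transcript given $(i,j)$ factors as $u_iv_j$. Here $u_i\in[0,1]$ is the product of the probabilities of the machine's bits, and $v_j\in[0,1]$ is the corresponding product for the human. A machine with signal $i$ then holds the belief $\pi_{t_m}$, where

$$
t_m=\frac{\rho n^{-2}\,2^{i-2n}\big(\sum_{j>i}v_j2^j-\sum_{j<i}v_j2^j\big)}{\sum_j\mathrm P(X_m=i,X_h=j)\,v_j}.
$$

The denominator is at most $1/n$. If $\sum_{j>i}v_j\ge1$, the term in parentheses is at least $2^{i+1}-2^i=2^i$, so

$$
t_m\ge\frac\rho n\,4^{i-n}>\frac\varepsilon\kappa .
$$

The law of the signals is symmetric and $t(i,j)=-t(j,i)$. By the same calculation, if $\sum_{j>i}u_j\ge1$, a human with signal $i$ holds a belief $\pi_{t_h}$ with $t_h<-\varepsilon/\kappa$.

By (2), a common $\varepsilon$-optimal action can exist at $(i,i)$ only if $i$ belongs to

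$$
I_v=\Big\{i:\sum_{j>i}v_j<1\Big\}\qquad\text{or}\qquad I_u=\Big\{i:\sum_{j>i}u_j<1\Big\}.
$$

If $i_0$ is the smallest element of $I_v$, then $\sum_{i\in I_v}v_i\le v_{i_0}+\sum_{j>i_0}v_j<2$. Likewise $\sum_{i\in I_u}u_i<2$. Thus $\sum_{i\in I_u\cup I_v}u_iv_i<4$.

*Counting transcripts.* There are at most $2^b$ transcripts, and the independent draw has probability $\rho$. A common $\varepsilon$-optimal action therefore exists with probability at most $\rho+4\cdot2^b/n$. This bound survives averaging over the public coins. For it to reach $1-\delta=2\rho$, we need $2^b\ge\rho n/4$, which proves the claim. ∎

**Proof of Proposition 5.** The lower bound is Proposition 4. For the upper bound, equip the simplex of beliefs with the Euclidean norm. By compactness, there is a $\gamma>0$ such that every belief $\pi$ has a pair of actions that contains an optimal action at every belief within distance $2\gamma$ of $\pi$. Partition the simplex into $K=K(\ell)$ cells of diameter at most $\gamma$. Let $e_Y$ be the indicator vector of $Y$, and put $N=\lceil4/(\gamma^2\delta)\rceil$.

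Consider a conversation with $N$ stages. Let $F_t$ be the transcript before stage $t$, and let $\Pi_t=\mathrm E[e_Y\mid F_t]$ be the public belief. Stage $t$ has two parts:

1. The parties run the protocol of Proposition 3 with parameters $(\varepsilon,\delta/2)$ and fresh coins, for the prior $\mathrm P(\cdot\mid F_t)$ and the pair of actions associated with $\Pi_t$. Call the transcript so far $T_t$.
2. Each party $i\in\{m,h\}$ announces the cell containing $B_i^t=\mathrm E[e_Y\mid X_i,T_t]$.

Let $Z_i^t$ be the conditional expectation of $e_Y$ given $T_t$ and the cell of $B_i^t$. By the tower property, it lies in the convex hull of that cell, so $\|Z_i^t-B_i^t\|\le\gamma$. The information defining $Z_i^t$ includes $F_t$ and is included in $F_{t+1}$. Orthogonality of martingale increments gives

$$
\mathrm E\|\Pi_{t+1}-\Pi_t\|^2\ge\mathrm E\|Z_i^t-\Pi_t\|^2\ge\gamma^2\,\mathrm P\big(\|B_i^t-\Pi_t\|>2\gamma\big).
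$$

The left-hand sides sum to at most $\mathrm E\|e_Y\|^2=1$. Hence there is a deterministic $t\le N$ at which the probability on the right is at most $1/(N\gamma^2)\le\delta/4$ for each party.

Our protocol stops after the first part of this stage. Each party names the action prescribed by that run of Proposition 3 if it is optimal among all actions, and any optimal action otherwise. With probability at least $1-\delta$, the run succeeds and both beliefs lie within $2\gamma$ of $\Pi_t$. On this event, regret relative to the pair equals regret relative to all actions for both parties, so they $\varepsilon$-agree. The length is at most

$$
N\Big(\log_2\log_2\frac2{\varepsilon\delta}+2\log_2\frac1\delta+2\log_2K+O(1)\Big)=O_{\ell,\delta}\Big(\log\log\frac1\varepsilon\Big). \qquad ∎
$$
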